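# Super-efficiency of automatic differentiation through adaptive solvers: entropy, conjugate gradients and chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a function defined as a minimum can be estimated by differentiating through the algorithm that computes the minimum. For gradient descent, the error of this estimator is almost the square of the optimization error. The known proofs do not apply to line searches or conjugate gradients, whose updates are not differentiable at the solution. We show that for such algorithms, at almost every parameter, the error after $t$ steps is at most $e^{ht}|z_t-z^*|^{2-o(1)}$. Here $h$ is a topological entropy of the algorithm on a quadratic model, and the bound is tight. We prove that nonlinear conjugate gradients with exact line search have zero entropy, with or without restarts. They are therefore super-efficient on every $C^\infty$ strongly convex loss. In contrast, damping the exact line search can make the estimator diverge exponentially at almost every parameter, on a $2\times2$ least squares problem where the iterates converge linearly. For linear conjugate gradients we also give a sharp non-asymptotic bound, independent of the dimension and of the smallest eigenvalue.

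## 1 Introduction

Many learning problems require the gradient $g^*(x)=\nabla\ell(x)$ of a function
$$\ell(x)=\min_{z\in\mathbb R^m}\mathcal L(z,x),\qquad x\in\mathbb R^n,$$
whose minimizer $z^*(x)$ is only known through the iterates $z_t(x)$ of an algorithm. Ablin, Peyré and Moreau (2020) compared three estimators.

- The **analytic** estimator is $g^1_t=\nabla_x\mathcal L(z_t,x)$.
- The **automatic** estimator is the gradient of $x\mapsto\mathcal L(z_t(x),x)$. It equals $g^2_t=g^1_t+J_t\nabla_z\mathcal L(z_t,x)$, where $J_t$ is the Jacobian of $z_t$.
- The **implicit** estimator $g^3_t$ replaces $J_t$ by $-\nabla_{xz}\mathcal L\,[\nabla_{zz}\mathcal L]^{-1}$, evaluated at $(z_t,x)$.

For strongly convex losses, the errors of $g^1_t$ and $g^3_t$ are $O(|z_t-z^*|)$ and $O(|z_t-z^*|^2)$, whatever the algorithm. The error of $g^2_t$ depends on the algorithm. For gradient descent, Ablin et al. showed that it nearly matches that of $g^3_t$, and they called this *super-efficiency*.

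Their argument goes back to Gilbert (1992): the Jacobians follow the linearization of the update at the solution, and this linearization is a contraction. The same mechanism underlies the results on time-varying updates (Beck, 1994; Mehmood and Ochs, 2024), on nonsmooth contractions (Bolte et al., 2022) and on the transient phase (Scieur et al., 2022; Mehmood et al., 2026).

It is not available for solvers that compute their coefficients from ratios of small quantities. Even on a quadratic, steepest descent with exact line search maps the error $w$ to a nonlinear function of $w$ that is homogeneous of degree one. This map has no linearization at $0$, and the derivatives of the step size are unbounded. Existing analyses of variable coefficients assume bounded derivatives or discard them (Griewank et al., 1993; Mehmood and Ochs, 2024).

For linear conjugate gradients, Gratton et al. (2014) study the Jacobian of a given iterate, and Christianson (2018) studies exact termination. Hovland and Hückelheim (2024) report that the theory of differentiated Krylov solvers remains limited. To our knowledge, no convergence theorem exists for the derivatives of nonlinear conjugate gradients.

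**Contribution.** We ask: *which algorithms are super-efficient?* Near the solution, an adaptive algorithm defines a dynamical system on the direction of its error. Let $h$ be the entropy of this system. Our main result (Theorem 1, Section 2) is that, at almost every $x$,
$$\|J_t-J^*\|\le e^{ht}\,|z_t-z^*|^{1-o(1)},\qquad |g^2_t-g^*|\le e^{ht}\,|z_t-z^*|^{2-o(1)}.$$
No contraction property and no a priori bound on $J_t$ are assumed.

In Section 3 we prove that $h=0$ for nonlinear conjugate gradients and for steepest descent (Theorem 2). We then show that a damped line search can turn super-efficiency into exponential divergence (Theorem 3), and we give a non-asymptotic bound for quadratic losses (Theorem 4). Section 4 discusses the choice of an estimator.

The study of normalized errors originates with Akaike (1959) and Forsythe (1968). Chaos in these dynamics was observed by Pronzato et al. (2000) and van den Doel and Ascher (2012). Metz et al. (2021) describe chaos as a practical cause of exploding gradients.

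Our main tool is the reparametrization lemma of Yomdin (1987). For $C^\infty$ maps of compact manifolds, it is known to bound the growth of derivatives at almost every point by an entropy; see Burguet (2020). Those results do not apply directly here, because the normalized dynamics is singular wherever one step reaches the solution, and a run may come arbitrarily close to such points. We pay for each close passage with the progress that it produces.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Jacobians of $z_t$ and $z^*$ are $J_t,J^*\in\mathbb R^{n\times m}$. "Smooth" means $C^\infty$, and "almost every" refers to Lebesgue measure. All computations are in exact arithmetic. The main text gives the ideas of the proofs, and the appendices give them in full.

## 2 Convergence speed of gradient estimates

### 2.1 Adaptive algorithms

Let $U\subset\mathbb R^n$ be open. We write the error in polar coordinates,
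$$w_t=z_t-z^*=r_t\theta_t,\qquad r_t=|w_t|.$$
The algorithm may carry a memory $a_t$ in a compact set $\mathcal M\subset\mathbb R^{m'}$, such as its previous unit search direction. Its *state* is $u_t=(x,r_t,\theta_t,a_t)$, and it stops if $r_t=0$. We make three assumptions.

**H1.** $\mathcal L$ is smooth on $\mathbb R^m\times U$, and $\mu I\preceq\nabla_{zz}\mathcal L\preceq L_zI$ with $\mu>0$.

**H2.** The initial data $z_0,a_0$ are smooth in $x$. There are a closed subset $K$ of $U\times[0,\infty)\times\mathbb S^{m-1}\times\mathcal M$ and smooth maps $\Psi,\Gamma$, defined near $K$ in $\mathbb R^{n+1+m+m'}$, such that as long as $r_t>0$,
$$u_t\in K,\qquad w_{t+1}=r_t\,\Psi(u_t),\qquad a_{t+1}=\Gamma(u_t).$$

**H3.** On each compact subset of $U$, $r_t\le C\rho^t$ for some $C$ and some $\rho<1$.

Thus the update only has to be smooth *in polar coordinates*, and $\Psi$ may vanish. These coordinates serve the analysis only: the algorithm does not know $z^*$. Appendix B.1 verifies H2 and H3 for steepest descent, conjugate gradients and L-BFGS with exact line search.

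### 2.2 Entropy of an algorithm

For these methods, setting $r=0$ amounts to running the algorithm on the quadratic with Hessian $A(x)=\nabla_{zz}\mathcal L(z^*(x),x)$.

A *model orbit* of length $T$ at $x$ is a sequence $(\theta_s,a_s)_{0\le s\le T}$ such that every $u_s=(x,0,\theta_s,a_s)$ lies in $K$ and, for $s<T$,
$$\Psi(u_s)\ne0,\qquad\theta_{s+1}=\Psi(u_s)/|\Psi(u_s)|,\qquad a_{s+1}=\Gamma(u_s).$$
It is *$B$-slow* if $\prod_{s<T}|\Psi(u_s)|\ge e^{-BT}$.

Let $N_x(T,B,\eta)$ be the least number of balls of radius $\eta$ that cover the $B$-slow model orbits, for the distance $\max_s|(\theta_s,a_s)-(\theta'_s,a'_s)|$. The **entropy** of the algorithm at $x$ is
$$h(x)=\sup_{B,\eta>0}\ \limsup_{T\to\infty}\frac1T\log\max\{1,N_x(T,B,\eta)\}.$$
It counts the distinguishable runs of the model. No derivative appears in its definition.

### 2.3 Automatic estimator $g^2$

We have
$$g^2_t-g^*=(J_t-J^*)\nabla_z\mathcal L(z_t,x)+\big[\nabla_x\mathcal L(z_t,x)+J^*\nabla_z\mathcal L(z_t,x)-g^*\big].$$
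As observed by Ablin et al., the bracket vanishes to second order at $z_t=z^*$, because $\nabla_{xz}\mathcal L+J^*\nabla_{zz}\mathcal L=0$ there. Hence
$$|g^2_t-g^*|\le L_z\|J_t-J^*\|\,r_t+O(r_t^2).\tag{1}$$

**Theorem 1** (Entropy bound). *Assume H1–H3. For almost every $x\in U$, one of the following holds.*

1. *The algorithm stops at some time $t$, with $J_t=J^*$ and $g^2_t=g^*$.*
2. *It never stops, and for every $\varepsilon>0$,*
$$\|J_t-J^*\|=O\big(e^{h(x)t}|z_t-z^*|^{1-\varepsilon}\big),\qquad|g^2_t-g^*|=O\big(e^{h(x)t}|z_t-z^*|^{2-\varepsilon}\big).$$

*Sketch of proof (Appendix A).* Consider the parameters with $r_t\ge e^{-\nu}$. We sort them into about $e^{ht+\varepsilon\nu}$ bundles, in which all runs stay close relative to their current error. On a bundle, Yomdin's lemma bounds the volume of the graph of the rescaled error by $O(e^{\varepsilon\nu})$. With $p$ derivatives, a step that divides the error by $M$ costs only $M^{O(1/p)}$, and the product of these factors $M$ is $e^{O(\nu)}$. The volume of the graph controls the integral of $\|J_t-J^*\|/r_t$. ∎

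**The factor $e^{ht}$ is tight.** Identify $\mathbb R^2$ with $\mathbb C$. Take $\mathcal L=\frac12\langle z-x,A(z-x)\rangle$ with $A=\mathrm{diag}(1,2)$, $z_0=0$, and the update $w_{t+1}=\rho\,w_t^2/|w_t|$ with $0<\rho<1$. The model is angle doubling, so $h=\log2$. If $w_0=r_0e^{i\varphi}$, then
$$\partial_\varphi\big[\mathcal L(z_t,x)\big]=\tfrac12\,2^t\,r_t^2\sin(2^{t+1}\varphi).$$
The sine does not tend to zero unless $\varphi/\pi$ is dyadic. Hence, for almost every $x$, the error is at least a constant times $e^{ht}r_t^2$ infinitely often.

### 2.4 Link with bi-level optimization

Let $\mathcal L'$ be another smooth loss. By the chain rule, the gradient of $\mathcal L'(z_t(x),x)$ differs from that of $\mathcal L'(z^*(x),x)$ by $O(r_t+\|J_t-J^*\|)$. Theorem 1 bounds this error by $O(e^{h(x)t}r_t^{1-\varepsilon})$. When $h=0$, unrolled hypergradients therefore converge at least at the linear rate of the solver, at almost every parameter.

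## 3 Convergence speed of the Jacobian for line-search methods

### 3.1 Nonlinear conjugate gradients

Let $G_t=\nabla_z\mathcal L(z_t,x)$. The method of Polak and Ribière (1969) iterates
$$z_{t+1}=z_t+\alpha_td_t,\qquad d_t=-G_t+\beta_td_{t-1},\qquad\beta_t=\frac{\langle G_t,G_t-G_{t-1}\rangle}{|G_{t-1}|^2},\tag{2}$$
where $\alpha_t$ minimizes $\mathcal L(z_t+\alpha d_t,x)$. With this line search it coincides with the Hestenes–Stiefel method.

We allow a restart period $k\in\{1,2,\dots,\infty\}$, meaning that $d_t=-G_t$ when $k$ divides $t$. The case $k=1$ is steepest descent, and $k=\infty$ means that only $d_0$ is reset. The Jacobian $J_t$ is the full derivative, including the dependence of $\alpha_t$ and $\beta_t$ on $x$.

**Theorem 2** (Conjugate gradients are super-efficient). *Assume H1, let $z_0$ be smooth, and let $k\in\{1,2,\dots,\infty\}$. After its first step, method (2) satisfies H2 and H3, and $h(x)=0$ for every $x$. Consequently, for almost every $x$, either it stops with exact derivatives, or for every $\varepsilon>0$,*
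$$\|J_t-J^*\|=O(|z_t-z^*|^{1-\varepsilon}),\qquad|g^2_t-g^*|=O(|z_t-z^*|^{2-\varepsilon}).$$

*Sketch of proof (Appendix B).* Without restarts, the model is linear conjugate gradients started with a wrong direction. This process need not terminate (Crowder and Wolfe, 1972; Powell, 1976). It is nevertheless governed by the continued fraction of a quadratic irrational. As a result, its $t$-th direction is given by polynomials of degree $O(t^2)$ in the initial data, and there are only polynomially many distinguishable orbits. With restarts, we use a monotone quantity of Akaike and Forsythe. ∎

The proof does not need the normalized errors to settle down. This matters, since restarted conjugate gradients need not approach a two-cycle (Colbrook et al., 2026).

The exceptional null set cannot be removed. Run steepest descent from $z_0=0$ on $\frac12\langle z-x,A(z-x)\rangle$, with $A=\mathrm{diag}(1,2,6)$, at $x=(1,1,0)$. All steps lie in $(\frac12,1)$. The $(3,3)$ entry of $J_t-J^*$ is $-\prod_{s<t}(1-6\alpha_s)$, whose modulus is at least $2^t$.

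### 3.2 Damped line search

Now take only a fraction $\gamma\in(0,1)$ of the exact steepest descent step. For the loss $\mathcal L(z,x)=\frac12\langle z-x,A(z-x)\rangle$, this gives
$$z_0=0,\qquad z_{t+1}=z_t-\gamma\,\frac{|G_t|^2}{\langle G_t,AG_t\rangle}\,G_t.\tag{3}$$
The loss decreases at every step, and $z_t$ and $g^1_t$ converge linearly.

**Theorem 3** (Divergence at almost every parameter). *For every small enough $\gamma>0$ there is $\kappa>1$ such that, with $A=\mathrm{diag}(1,\kappa)$, iteration (3) satisfies*
$$\limsup_{t\to\infty}|g^2_t-g^*|^{1/t}\ge\frac65$$
*for every $x\in\mathbb R^2$ outside a countable union of lines.*

*Sketch of proof (Appendix C).* The slope of $G_t$ follows a rational map of one variable. For a suitable $\kappa\sim32/(5\gamma)$, this map folds an interval twice onto itself and expands an explicit metric by at least $5/4$. Meanwhile the loss stays above a constant times $(1-\gamma)^{2t}$. ∎

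### 3.3 A non-asymptotic bound in the quadratic case

Let $\mathcal L(z,x)=\frac12\langle z,A(x)z\rangle-\langle b(x),z\rangle$, where $x\in[0,1]$ describes a segment in parameter space. Assume that $A$ and $b$ are polynomials of degree at most $q$, and that $\mu I\preceq A(x)\preceq L_zI$. Let $z_t$ be the conjugate gradient iterates from $z_0=0$, without restarts.

**Theorem 4** (Dimension-free bound). *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, and let $t\ge1$ be such that the method performs $t$ steps for at least one $x$. Then, for all $x$ outside a set of measure at most $\delta$,*
$$|g^2_t-g^*|\le\Lambda\,|z_t-z^*|^2,\qquad\|J_t-J^*\|\le\frac\Lambda\mu\,|z_t-z^*|,\qquad\text{where }\Lambda=\frac{Cqt^2L_z}{\delta}+\|A'(x)\|.$$
*For each $t$, the factor $t^2/\delta$ in the first inequality is optimal up to an absolute constant as $\delta\to0$.*

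*Sketch of proof (Appendix D).* The residual is a rational function of $x$ of degree $O(qt^2)$. The logarithmic derivative of a scalar rational function satisfies a weak-type inequality. A Gaussian projection extends it to vectors at the cost of a factor $2$. ∎

## 4 Consequence on optimization

Suppose that $r_t^{1/t}\to\rho\in(0,1)$. At almost every $x$, the three estimators have the following guarantees.

| Estimator | Bound on $\limsup_t\lvert g^i_t-g^*\rvert^{1/t}$ |
|---|---|
| analytic | $\rho$ |
| automatic | $e^{h}\rho^2$ |
| implicit | $\rho^2$ |

When $h=0$, the automatic estimator has the same guarantee as the implicit one. It has a better guarantee than the analytic one when $h<\log(1/\rho)$, and it converges when $h<2\log(1/\rho)$. The example of Section 2.3 shows that both thresholds are sharp.

On ill-conditioned problems $\log(1/\rho)$ is small, so a small positive entropy removes these guarantees. For the solvers of Theorem 2, step sizes and momentum coefficients can be differentiated along with the rest of the program. For a solver of unknown entropy, monotone linear convergence of the loss does not justify differentiating it, by Theorem 3, whereas $g^1$ and $g^3$ remain valid.

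## Conclusion

At almost every parameter, the loss of accuracy caused by differentiating an adaptive solver is bounded by the entropy of its quadratic model. This entropy vanishes for conjugate gradients, and it can be large enough to cause divergence for a damped line search.

Three questions remain open. Theorem 1 applies to L-BFGS, but we have not computed its entropy when two or more pairs are stored. Line searches that branch, such as backtracking, do not satisfy H2. Finally, our results ignore rounding errors, which may contribute to the erratic behavior reported by Hovland and Hückelheim (2024).

## A Proof of Theorem 1

### A.1 Reduction to two lemmas

If the algorithm stops at time $t$ for the parameter $x$, then $w_t$ is smooth near $x$ and vanishes at $x$. The derivative of a smooth map vanishes at almost every point of its zero set. This gives the first alternative. From now on we remove from $U$ the closed set $\{r_0=0\}$.

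Fix $x_0\in U$, a number $H>h(x_0)$, and a closed cube $X_0\subset U$ centered at $x_0$. By H3, all states issued from $X_0$ lie in a compact set $K_0\subset K$. For integers $1\le t\le\nu$, let
$$E(t,\nu)=\{x\in X_0:\ r_t(x)\text{ is defined and }r_t(x)\ge e^{-\nu}\}.$$
Let $\Delta_s=\max\{0,\log(r_s/r_{s+1})\}$ be the progress made at step $s$. Both $r_0$ and $r_{s+1}/r_s=|\Psi(u_s)|$ are bounded above. So there is a constant $C_0$ such that, on $E(t,\nu)$,
$$\sum_{s<t}\Delta_s\le\sum_{s<t}\Big|\log\frac{r_{s+1}}{r_s}\Big|\le C_0\nu.\tag{4}$$

Call a Borel set $\mathcal B\subset E(t,\nu)$ an *$\eta$-bundle* if, for all $x,\bar x\in\mathcal B$ and all $s\le t$,
$$\Big|\Big(x-\bar x,\ \frac{w_s(x)-w_s(\bar x)}{r_s(\bar x)},\ a_s(x)-a_s(\bar x)\Big)\Big|\le\eta.$$
In the two lemmas and their proofs, implied constants do not depend on $t$, $\nu$ or $\mathcal B$.

**Lemma A.1.** *For every $\varepsilon>0$ there is $\eta\in(0,\frac12]$ such that every $\eta$-bundle satisfies*
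$$\int_{\mathcal B}\frac{\|J_t-J^*\|}{r_t}\,dx=O(e^{\varepsilon\nu}).$$

**Lemma A.2.** *For every $\varepsilon>0$ and $\eta\in(0,\frac12]$, there is a neighborhood $X$ of $x_0$ such that $X\cap E(t,\nu)$ is a union of $O(e^{Ht+2\varepsilon\nu})$ $\eta$-bundles.*

Together, the lemmas give
$$\int_X\ \sum_{1\le t\le\nu}e^{-Ht-4\varepsilon\nu}\,\mathbf 1_{E(t,\nu)}\,\frac{\|J_t-J^*\|}{r_t}\,dx<\infty.$$
For almost every $x\in X$, the terms of the sum are therefore bounded. If the run does not stop, take $\nu=\max\{t,\lceil\log(1/r_t)\rceil\}$. This gives
$$\|J_t-J^*\|=O\big(e^{(H+4\varepsilon)t}\,r_t^{1-4\varepsilon}\big).\tag{5}$$

For fixed $H$ and $\varepsilon$, countably many such neighborhoods cover $\{h<H\}$. So, outside a single null set, (5) holds for all rational $H>h(x)$ and $\varepsilon>0$. By H3, $e^{ct}=O(r_t^{-c/\log(1/\rho)})$ for every $c>0$. Applying this with $c=H+4\varepsilon-h(x)$, which is arbitrarily small, proves the bound on the Jacobian. The bound on $g^2_t$ follows from (1). ∎

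### A.2 Proof of Lemma A.1

Let $D=n+m+m'$, and let $\mathbb B_1,\mathbb B_2$ be the closed balls of $\mathbb R^D$ with center $0$ and radii $1$ and $2$. For an integer $p\ge1$, a *chart* is a $C^p$ map $\sigma:[0,1]^n\to\mathbb B_2$ whose derivatives of orders $1$ to $p$ have norm at most $1$. We use the following result, stated with a non-optimal exponent.

**Yomdin's lemma** (Yomdin, 1987, Theorem 2.1; Gromov, 1987, §3). *There is $Y=Y(p,n,D)\ge1$ with the following property. Let $F:\mathbb B_2\to\mathbb R^D$ be a $C^p$ map whose derivatives of orders $1$ to $p$ are bounded by $M\ge1$, and let $\sigma$ be a chart. Then $F(\sigma([0,1]^n))\cap\mathbb B_1$ is covered by the images of at most $YM^{3n/p}$ charts.*

*Rescaling.* Fix $\bar x\in\mathcal B$, and denote values at $\bar x$ by a bar. Put $v_s(x)=(x,\,w_s(x)/\bar r_s,\,a_s(x))$. Then $v_{s+1}=F_s(v_s)$, where
$$F_s(x,\omega,a)=\Big(x,\ \frac{\bar r_s}{\bar r_{s+1}}\,|\omega|\,\Psi(u),\ \Gamma(u)\Big),\qquad u=\Big(x,\ \bar r_s|\omega|,\ \frac{\omega}{|\omega|},\ a\Big).$$
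At $\bar v_s$ we have $|\omega|=1$ and $u\in K_0$, and $\bar r_s$ is bounded. So $F_s$ is defined on a ball of fixed radius around $\bar v_s$. On this ball, its $l$-th derivative is bounded by $C_le^{\bar\Delta_s}$ for $l\ge1$, where $C_l\ge1$ depends only on $l$, $K_0$, $\Psi$ and $\Gamma$.

Choose $p$, and then an integer $S$, such that
$$\frac{3n}{p}(\log C_1+C_0)\le\frac\varepsilon2,\qquad\frac{(1+C_0)\log Y}{S}\le\frac\varepsilon2.$$

*Blocks.* Cut the steps $0,\dots,t-1$ into consecutive blocks of $S$ steps. Break into single steps the last incomplete block, and every block containing a step with $\bar\Delta_s>S^2$. By (4), the number of resulting blocks is at most
$$\frac tS+S+S\,\frac{C_0\nu}{S^2}\le S+\frac{(1+C_0)\nu}{S}.$$
For a block $I=\{i,\dots,j-1\}$, define
$$F_I(\xi)=\frac{F_{j-1}\circ\dots\circ F_i(\bar v_i+\eta\xi)-\bar v_j}{\eta},\qquad M_I=\prod_{s\in I}C_1e^{\bar\Delta_s}.$$

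If $\eta$ is small enough in terms of $p$ and $S$, then $F_I$ is defined on $\mathbb B_2$, and its derivatives of orders $1$ to $p$ are bounded by $M_I$. There are two cases.

- For a single step, the $l$-th derivative is at most $\eta^{l-1}C_le^{\bar\Delta_s}$.
- In an unbroken block, every $F_s$ has derivatives bounded by $C_le^{S^2}$. For small $\eta$, the intermediate points stay in the balls where these bounds hold. The chain rule bounds the first derivative by $M_I$, and the $l$-th by $\eta^{l-1}$ times a constant depending on $p$ and $S$.

*Counting charts.* Put $\xi_s=(v_s-\bar v_s)/\eta$. Since $\mathcal B$ is a bundle, $\xi_s(\mathcal B)\subset\mathbb B_1$ for all $s\le t$.

As $r_0$ is bounded below on $X_0$, the derivatives of $\xi_0$ on $X_0$ are bounded independently of $\bar x$. Cutting $X_0$ into small cubes, and keeping those that meet $\mathcal B$, covers $\xi_0(\mathcal B)$ by $O(1)$ charts. We now apply Yomdin's lemma to each block in turn. By (4) and $t\le\nu$, the set $\xi_t(\mathcal B)$ is covered by
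$$O(1)\prod_IYM_I^{3n/p}=O\big(Y^{(1+C_0)\nu/S}\,e^{\varepsilon\nu/2}\big)=O(e^{\varepsilon\nu})$$
charts.

The image of a chart has $n$-dimensional Hausdorff measure at most $1$. So $v_t(\mathcal B)$ has measure $O(e^{\varepsilon\nu})$. The map $v_t$ parametrizes a smooth graph, and its area element is at least $\|J_t-J^*\|/\bar r_t$. Finally, $r_t\ge\bar r_t/2$ on $\mathcal B$. The area formula gives the lemma. ∎

### A.3 Proof of Lemma A.2

*Step 1: directions.* Let $\eta'>0$. We find a neighborhood $X$ such that $X\cap E(t,\nu)$ splits into $O(e^{Ht+\varepsilon\nu})$ Borel classes, on each of which every $u_s$, $s\le t$, varies by at most $6\eta'$.

Partition $K_0$ into $Q$ Borel cells of diameter at most $\eta'$. Choose $B$ with $C_0(\log Q)/B\le\varepsilon/2$. Since $H>h(x_0)$, we can then choose $T$ with
$$(\log2)/T\le\varepsilon/2,\qquad N_{x_0}(T,B,\eta')\le e^{HT}.$$
Fix a corresponding covering by balls.

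Cut time into windows $\{jT,\dots,(j+1)T\}\subset\{0,\dots,t\}$. Call a window *slow* for $x$ if $r_{(j+1)T}\ge e^{-BT}r_{jT}$. By (4), at most $C_0\nu/(BT)$ windows are not slow.

There are a neighborhood $X\subset X_0$ of $x_0$ and a time $s_0$ with the following property. For $x\in X$, on every slow window starting after $s_0$, the sequence $(\theta_s,a_s)$ is within $\eta'$ of a $B$-slow model orbit at $x_0$.

Indeed, otherwise there are counterexamples with $x\to x_0$ and starting times tending to infinity. Their radii tend to $0$ by H3. A subsequence converges in $K_0^{T+1}$. In the limit $\prod|\Psi(u_s)|\ge e^{-BT}$, so no factor vanishes. By continuity the limit is a $B$-slow model orbit, which is a contradiction.

We may also assume that $X$ has diameter at most $\eta'$ and that $r_s\le\eta'$ for $s\ge s_0$. Classify the parameters by the following data:

- the set of slow windows;
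- for each slow window starting after $s_0$, the first ball of the covering whose center is within $2\eta'$ of the sequence;
- for each remaining time $s\le t$, the cell containing $u_s$.

There are at most $C_0\nu/B+O(1)$ remaining times. The number of classes is therefore
$$O\big(2^{t/T}e^{Ht}Q^{C_0\nu/B}\big)=O(e^{Ht+\varepsilon\nu}),$$
and each $u_s$ varies by at most $6\eta'$ on a class.

*Step 2: radii.* Put $\zeta=\eta/20$, and let $R$ be a large integer. In each class fix a point $\bar x$. Mark a time $s\le t$ if $R$ divides $s$ or if $\bar\Delta_{s-1}>R$. By (4), at most $j=\lceil(1+C_0)\nu/R\rceil$ positive times are marked.

Subdivide the class according to the integers $\lfloor\zeta^{-1}\log r_s\rfloor$ at the marked times. The first integer takes $O(1)$ values. By (4), the successive differences, padded with zeros, form a vector of $\mathbb Z^j$ with $\ell^1$ norm at most
$$C_0\nu/\zeta+j\le j(1+R/\zeta).$$
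The number of vectors of $\mathbb Z^j$ with $\ell^1$ norm at most $V$ is at most $2^j\binom{\lfloor V\rfloor+j}{j}\le(2e(1+V/j))^j$. So there are $O\big((2e(2+R/\zeta))^j\big)$ subclasses. We choose $R$, depending only on $\varepsilon$, $\eta$ and $C_0$, so that this is $O(e^{\varepsilon\nu})$.

At an unmarked time $s$ we have $|\Psi(\bar u_{s-1})|\ge e^{-R}$. Since $\Psi$ is uniformly continuous on $K_0$, we can now choose $\eta'\le\eta/10$ so small that
$$\log(r_s/r_{s-1})=\log|\Psi(u_{s-1})|$$
varies by at most $\zeta/R$ over the class. Every time lies fewer than $R$ steps after a marked time. Hence $\log r_s$ varies by at most $2\zeta$ on each subclass, for every $s\le t$.

The quantity in the definition of a bundle is then at most $(e^{2\zeta}-1)+6\eta'\le\eta$. So every subclass is an $\eta$-bundle. ∎

## B Proof of Theorem 2

### B.1 Verification of H2 and H3

Exact line search gives $\langle G_t,d_{t-1}\rangle=0$ and $\langle G_t,d_t\rangle=-|G_t|^2$. Thus $\alpha_t>0$, and the denominator of $\beta_t$ equals $\langle d_{t-1},G_t-G_{t-1}\rangle$.

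For $t\ge1$, take as memory $a_t=(e_t,y_t,i_t)$, where
$$e_t=\frac{d_{t-1}}{|d_{t-1}|},\qquad y_t=\frac{G_t-G_{t-1}}{|z_t-z_{t-1}|},\qquad i_t=t\bmod k.$$
If $k=\infty$, set $i_t=1$. The rescaled gradient
$$\widehat G(x,r,\omega)=\int_0^1\nabla_{zz}\mathcal L(z^*+\tau r\omega,x)\,\omega\,d\tau$$
is smooth. It satisfies $r\widehat G=\nabla_z\mathcal L(z^*+r\omega,x)$ and $\partial_\omega\widehat G\succeq\mu I$.

Write $\widehat G=\widehat G(x,r,\theta)$, and let $K$ be the set of states with
$$|e|=1,\qquad\langle e,y\rangle\ge\mu,\qquad|y|\le L_z,\qquad\langle\widehat G,e\rangle=0.$$
It contains $u_t$ for $t\ge1$, because $y_t$ is an average of Hessians applied to $e_t$. The search direction is $d_t=r_t\widehat d(u_t)$, where
$$\widehat d=-\widehat G+\mathbf 1_{i\ne0}\,\frac{\langle\widehat G,y\rangle}{\langle e,y\rangle}\,e.$$
On $K$ we have
$$\langle\widehat d,\widehat G\rangle=-|\widehat G|^2,\qquad\mu\le|\widehat G|\le|\widehat d|\le(1+L_z/\mu)|\widehat G|.\tag{6}$$

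So $e^+=\widehat d/|\widehat d|$ is smooth near $K$, where functions of the counter are extended as locally constant functions. The equation $\langle\widehat G(x,r,\theta+\lambda e^+),e^+\rangle=0$ has derivative at least $\mu$ in $\lambda$, so it has a unique root, which is smooth. Then
$$\Psi=\theta+\lambda e^+,\qquad y^+=\int_0^1\nabla_{zz}\mathcal L\big(z^*+r(\theta+\tau\lambda e^+),x\big)\,e^+\,d\tau$$
are smooth. This proves H2 on the open set $\{z_0\ne z^*\}$, with time counted from $t=1$. On its complement the method stops at once, and $J_0=J^*$ almost everywhere there.

By (6), the cosine of the angle between $d_t$ and $-G_t$ is at least $c=(1+L_z/\mu)^{-1}$. Each step thus multiplies $\mathcal L(z_t,x)-\ell(x)$ by at most $1-c^2\mu/L_z$. This proves H3.

The same verification applies to L-BFGS with exact line search, once its memory is full. Its inverse Hessian approximation is a smooth function of the stored normalized pairs $(e,y)$. It is positive definite on the compact set of admissible pairs, hence uniformly well conditioned.

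It remains to prove that $h(x)=0$. Fix $x$ and put $A=A(x)$. Given a model orbit of length $T$, define $w_0=\theta_0$ and $w_{t+1}=|w_t|\Psi(u_t)$. This is a run on the quadratic $\frac12\langle w,Aw\rangle$ with arbitrary initial memory. We have $G_t=Aw_t\ne0$ for $t\le T$, and $y_t=Ae_t$ for $t\ge1$.

### B.2 No restarts

The recurrence (7) below is related to the integrable discrete Neumann system of Ragnisco (1992). Polynomial growth of degrees is a known signature of integrability (Bellon and Viallet, 1999). We prove the degree bound that we need directly.

*A three-term recurrence.* For $t\ge0$ we have $G_{t+1}=G_t+\alpha_tAd_t$, with $\alpha_t>0$ and $G_{t+1}\perp d_t$. For $t\ge1$, the formula for $\widehat d$ gives $\langle d_t,Ad_{t-1}\rangle=0$. So $G_{t+1}\perp d_{t-1}$, and hence $G_{t+1}\perp G_t$.

For $t\ge2$, it follows that $\beta_t=|G_t|^2/|G_{t-1}|^2$ and
$$AG_t=-\frac{G_{t+1}-G_t}{\alpha_t}+\beta_t\,\frac{G_t-G_{t-1}}{\alpha_{t-1}}.$$
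Set $q_{t-2}=(-1)^tG_t/|G_t|$ and $b_{t-2}=|G_t|/(\alpha_{t-1}|G_{t-1}|)>0$. Consecutive vectors among $q_{-1},\dots,q_{T-2}$ are orthonormal, and
$$Aq_j=b_{j+1}q_{j+1}+c_jq_j+b_jq_{j-1},\qquad c_j=\langle q_j,Aq_j\rangle,\qquad0\le j<T-2.\tag{7}$$
Non-consecutive vectors need not be orthogonal. Write $p_j=b_jq_{j-1}$.

*A continued fraction.* We work with formal series in $\lambda^{-1}$. Let $R=(\lambda-A)^{-1}=\sum_{i\ge0}A^i\lambda^{-i-1}$. Define $f_j\in\lambda^{-1}\mathbb R[[\lambda^{-1}]]$ by
$$f_j=\big\langle q_j-f_jp_j,\ R\,(q_j-f_jp_j)\big\rangle.\tag{8}$$
Each coefficient of the right side involves only earlier coefficients of $f_j$. So (8) has a unique solution, and $f_j=\lambda^{-1}+\cdots$. By induction, the coefficient of $\lambda^{-i}$ is a fixed polynomial of degree at most $2i$ in $(q_j,p_j)$.

We claim that
$$f_j=\frac1{\lambda-c_j-b_{j+1}^2f_{j+1}}.\tag{9}$$
Let $f$ be the right side. Put $b=b_{j+1}$, $W=q_j-fp_j$ and $W'=q_{j+1}-f_{j+1}bq_j$. Equation (7) gives $W/f=bW'+(\lambda-A)q_j$. Using (8) at index $j+1$, and $q_{j+1}\perp q_j$, we get
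$$\frac{\langle W,RW\rangle}{f^2}=b^2\langle W',RW'\rangle+2b\langle W',q_j\rangle+\lambda-c_j=b^2f_{j+1}-2b^2f_{j+1}+\lambda-c_j=\frac1f.$$
So $f$ solves (8) at index $j$, which proves (9).

*The degree bound.* Let $P_j$ and $Q_j$ solve the recurrence $Z_{j+1}=(\lambda-c_j)Z_j-b_j^2Z_{j-1}$ for $j\ge1$, with
$$P_0=1,\quad P_1=\lambda-c_0,\qquad Q_0=0,\quad Q_1=1.$$
By induction, (7) and (9) give
$$b_1\cdots b_j\,q_j=P_j(A)q_0-Q_j(A)p_0,\qquad P_jf_0-Q_j=(b_1\cdots b_j)^2f_0f_1\cdots f_j.\tag{10}$$

Write $f_0=\sum_{i\ge0}\tau_i\lambda^{-i-1}$. The last expression in (10) starts with $(b_1\cdots b_j)^2\lambda^{-j-1}$. This has two consequences.

- $Q_j$ is the polynomial part of $P_jf_0$.
- For the bilinear form $(\lambda^i,\lambda^l)\mapsto\tau_{i+l}$, the monic polynomial $P_j$ is orthogonal to all lower degrees, and its squared norm is $(b_1\cdots b_j)^2>0$.

Hence $D_j=\det(\tau_{i+l})_{0\le i,l<j}>0$. By Cramer's rule, the coefficients of $D_jP_j$ are $j\times j$ determinants with entries among $\tau_0,\dots,\tau_{2j-1}$, up to sign. They have degree at most $4j^2$ in $(q_0,p_0)$. The coefficients of $D_jQ_j$ have degree at most $4j^2+2j$. Therefore
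$$q_j=V_j/|V_j|,\qquad V_j=D_j\big(P_j(A)q_0-Q_j(A)p_0\big),$$
where $V_j$ is a polynomial map of $(q_0,p_0)\in\mathbb R^{2m}$. It depends only on $A$ and $j$, and its degree is at most $4j^2+2j+1$.

*Counting orbits.* Given $\eta'>0$, choose a finite set $\Omega\subset\mathbb R^m$ such that the signs of $\langle\omega,q\rangle$, $\omega\in\Omega$, determine a unit vector $q$ to within $\eta'$. The sequence $(q_j)_{j\ge0}$ is then determined to within $\eta'$ by the signs of $O(T)$ polynomials of degree $O(T^2)$ in $2m$ variables.

For fixed $N$, any $S$ real polynomials of degree at most $d$ in $N$ variables realize $O((Sd)^N)$ sign vectors in $\{-,0,+\}^S$ (Warren, 1968; Pollack and Roy, 1993). So there are $O(T^{6m})$ possibilities.

For $t\ge2$, the triple $(\theta_t,e_t,y_t)$ is a continuous function of the orthonormal pair $(G_{t-1}/|G_{t-1}|,\,G_t/|G_t|)$. Indeed, $\theta_t$ is the direction of $A^{-1}G_t$, and $y_t=Ae_t$. The vector $e_t$ is the unit vector of the plane $A^{-1}\mathrm{span}(G_{t-1},G_t)$ with $\langle e_t,G_t\rangle=0$ and $\langle e_t,G_{t-1}\rangle<0$. These two scalar products are coordinates on that plane, since $A^{-1}\succ0$.

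Orthonormal pairs form a compact set, so this function is uniformly continuous. The states at times $0$ and $1$ contribute a constant factor. Hence $N_x(T,B,\eta)=O(T^{6m})$, and $h(x)=0$. ∎

### B.3 Finite restart period

Fix $B$ and $\eta$, and consider a $B$-slow model orbit of length $T$. Number its restart times $j=0,\dots,I$. Let $q_j$ now be $(-1)^{jk}$ times the normalized gradient at restart $j$.

For a unit vector $q$, let $\sigma(q)$ be the minimum of $|P(A)q|$ over monic polynomials of degree $k$. For $j<I$, let $P_j$ be the minimizer for $q_j$, and put $\sigma_j=\sigma(q_j)\le L_z^k$.

Between restarts, the method is ordinary conjugate gradients. So the roots of $P_j$ lie in $[\mu,L_z]$, and cycle $j$ multiplies the gradient by $P_j(A)/P_j(0)$. Thus $\sigma_jq_{j+1}=P_j(A)q_j$, and $q_{j+1}\perp A^iq_j$ for $i<k$. Since $P_{j+1}-P_j$ has degree less than $k$, we obtain the identity underlying the work of Akaike and Forsythe:
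$$\sigma_{j+1}\langle q_{j+2},q_j\rangle=\langle q_{j+1},P_{j+1}(A)q_j\rangle=\langle q_{j+1},P_j(A)q_j\rangle=\sigma_j.$$
Hence $\sigma_j$ is nondecreasing, and
$$|q_{j+2}-q_j|^2=2(1-\sigma_j/\sigma_{j+1})\le2\log(\sigma_{j+1}/\sigma_j).\tag{11}$$

Cycle $j$ multiplies the gradient norm by at most $\sigma_j/\mu^k$. Slowness therefore gives $\prod_{j<I}\sigma_j\ge e^{-CT}$. So, for $\delta\in(0,1)$, at most $C'T/\log(1/\delta)$ cycles have $\sigma_j<\delta$, and these cycles come first. Here $C$ and $C'$ do not depend on $T$ or $\delta$.

Record the initial counter and the number of these cycles. Record also, to precision $\eta$, all states up to their end and all states after the last restart. The number of possible records is at most
$$O(T)\exp\big(C''T/\log(1/\delta)\big),$$
with $C''$ independent of $T$ and $\delta$.

On the remaining cycles, (11) and the Cauchy–Schwarz inequality give $\sum|q_{j+2}-q_j|=O(\sqrt T)$ for fixed $\delta$. In each of the even and odd subsequences, select the first term, and then each term at distance more than $\eta'$ from the last selected one. Only $O(\sqrt T)$ terms are selected. Their indices, and their values to precision $\eta'$, determine all the $q_j$ to within $2\eta'$. This leaves $\exp(O(\sqrt T\log T))$ possibilities.

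The set of unit vectors with $\sigma(q)\ge\delta$ is compact, since $\sigma$ is an infimum of continuous functions. On this set no gradient vanishes during a cycle. So the states produced by the cycle are, up to a known sign, a uniformly continuous function of $q_j$. For small $\eta'$, they are determined to within $\eta$. We conclude that
$$\limsup_{T\to\infty}\frac1T\log\max\{1,N_x(T,B,\eta)\}\le\frac{C''}{\log(1/\delta)}.$$
Letting $\delta\to0$ gives $h(x)=0$. ∎

## C Proof of Theorem 3

*Choice of parameters.* For a real number $p>3$, set
$$a=\frac{2p^3}{p^2+1},\qquad b=\frac{2p}{p^2-3}<1,\qquad\kappa=\frac{b(1+a)}{1-b},\qquad\gamma=\frac{(1-b)(1+a)}{a+b}.$$
As $p\downarrow3$, we have $\gamma\to0^+$ and $\kappa\gamma\to32/5$. By continuity, every small $\gamma$ is obtained from some $p$ close to $3$. Since $1-\gamma=(ab+2b-1)/(a+b)$, direct substitution gives
$$\kappa\gamma-1=a(1-\gamma),\qquad\kappa(1-\gamma)=b(\kappa-\gamma).$$

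Here $\ell=0$ and $g^*=0$. So $g^2_t=\nabla_x\mathcal E_t$, where $\mathcal E_t=\mathcal L(z_t(x),x)$.

*The interval map.* Assume $x_1\ne0$, and let $v_t$ be the ratio of the second coordinate of $G_t$ to the first. The step size in (3) is $\gamma(1+v_t^2)/(1+\kappa v_t^2)\le\gamma$. Considering the first coordinate of the error, we get
$$\mathcal E_t\ge\tfrac12x_1^2(1-\gamma)^{2t}.\tag{12}$$
The slope satisfies
$$v_{t+1}=v_t\,\frac{\kappa(1-\gamma)v_t^2-(\kappa\gamma-1)}{1-\gamma+(\kappa-\gamma)v_t^2}=v_t\,\frac{\kappa v_t^2-a}{1+\kappa v_t^2/b}.$$
With $s_t=p\sqrt{\kappa/a}\,|v_t|$, this becomes $s_{t+1}=|\phi(s_t)|$, where
$$\phi(s)=\frac{2ps(p^2-s^2)}{D(s)},\qquad D(s)=p^2+1+(p^2-3)s^2.$$
Expanding gives
$$p-\phi(s)=\frac{p(s-1)^2(2s+p^2+1)}{D(s)},\qquad\phi'(s)=\frac{2p(1-s^2)\big(p^2(p^2+1)+(p^2-3)s^2\big)}{D(s)^2}.$$
So $\phi$ maps $[0,p]$ onto itself. Its only positive critical point is $1$, and $1\mapsto p\mapsto0$. For $s>p$ we have $|\phi(s)|<bs$, so every orbit enters $[0,p]$.

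*Expansion.* We use the classical singular metric $ds/\varrho(s)$, with $\varrho(s)=\sqrt{s(p-s)}$. For $s\in(0,p)\setminus\{1\}$, the formulas above give
$$\frac{|\phi'(s)|\,\varrho(s)}{\varrho(\phi(s))}=\frac{\sqrt2\,(1+s)\big(p^2(p^2+1)+(p^2-3)s^2\big)}{D(s)\sqrt{(p+s)(2s+p^2+1)}}.\tag{13}$$
At $p=3$, the right side equals
$$\frac{3(1+s)(15+s^2)}{(5+3s^2)\sqrt{(s+3)(s+5)}}\ \ge\ \frac{3(1+s)(15+s^2)}{(5+3s^2)(s+4)}\ >\ \frac54\qquad(0\le s\le3).$$
The last inequality is equivalent to $80+155s-48s^2-3s^3>0$. This polynomial is concave on $[0,3]$, with endpoint values $80$ and $32$. By continuity, (13) exceeds $5/4$ on $[0,p]$ for all $p$ close to $3$. We also take $p$ so close to $3$ that $a<\kappa$ and $\gamma\le1/50$.

Discard the line $x_1=0$, and all $x$ for which some $s_t$ vanishes. Only countably many values of $s_0$ are concerned, so we discard a countable union of lines.

Fix any other $x$, and write $\partial=\partial/\partial x_2$. The orbit avoids $0$, $1$ and $p$, so $\partial s_t\ne0$ for all $t$. By (13), there is $c>0$ such that, for all large $t$,
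$$|\partial s_t|\ge c\,(5/4)^t\varrho(s_t).\tag{14}$$
The fixed point $0$ is repelling, since $\phi'(0)=a>1$, and points near $p$ are sent near $0$. So the orbit visits a fixed compact interval $Z\subset(0,p)$ infinitely often.

*From the slope to the loss.* One step of (3) multiplies the loss by
$$\chi(s_t)=1-\gamma(2-\gamma)\,\frac{(1+v_t^2)^2}{(1+\kappa v_t^2)(1+v_t^2/\kappa)}>0.$$
The reciprocal of the last fraction is $1+(\kappa+\kappa^{-1}-2)\,v^2/(1+v^2)^2$. Its derivative does not vanish for $0<|v|<1$. Since $s<p$ means $v^2<a/\kappa<1$, the function $|\chi'/\chi|$ is bounded below on $Z$. Moreover,
$$\frac{\partial\mathcal E_{t+1}}{\mathcal E_{t+1}}-\frac{\partial\mathcal E_t}{\mathcal E_t}=\frac{\chi'(s_t)}{\chi(s_t)}\,\partial s_t.$$
By (14), at each late visit to $Z$, one of the two terms on the left has modulus at least $c'(5/4)^t$, with $c'>0$. Together with (12), this gives
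$$\limsup_{t\to\infty}|g^2_t|^{1/t}\ge\tfrac54(1-\gamma)^2\ge\tfrac65.\qquad∎$$

## D Proof of Theorem 4

We use a classical inequality (Loomis, 1946; Borwein and Erdélyi, 1995). For a nonzero real polynomial $P$ and $y>0$,
$$\mathrm{meas}\{x\in\mathbb R:|P'(x)|>y|P(x)|\}\le C_*\deg(P)/y,\tag{15}$$
where $C_*$ is an absolute constant. This is the weak-type inequality for the Hilbert transform, applied to a sum of Dirac masses and Poisson kernels of total mass $\deg P$.

**Lemma D.1.** *Let $F=P/Q$, where $P$ is a polynomial with values in $\mathbb R^m$ and $Q$ is a nonzero real polynomial, both of degree at most $N$. Then*
$$\mathrm{meas}\{|F'|>y|F|\}\le8C_*N/y.$$

*Proof.* For $\omega\in\mathbb R^m$, put $F_\omega=\langle\omega,F\rangle$. Applying (15) to its numerator and denominator, with threshold $y/2$, gives $\mathrm{meas}\{|F_\omega'|>y|F_\omega|\}\le4C_*N/y$. This also holds if $F_\omega\equiv0$.

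Let $\omega$ be a standard Gaussian vector, and fix $x$ with $|F'|>y|F|$. The vectors $F'+yF$ and $F'-yF$ make an acute angle. So their scalar products with $\omega$ have the same sign with probability at least $1/2$. This event is exactly $|F_\omega'|>y|F_\omega|$. Fubini's theorem concludes. ∎

*Upper bound.* Let $V=[b,Ab,\dots,A^{t-1}b]$. The method performs $t$ steps exactly when $V$ has rank $t$. By assumption, this holds for all but finitely many $x$, and then
$$z_t=V(V^\top AV)^{-1}V^\top b.$$
For $0\le i,j<t$, the $(i,j)$ entry of $V^\top AV$ has degree at most $q(i+j+3)$. So its determinant has degree at most $qt(t+2)$. By Cramer's rule, the residual $G=Az_t-b$ satisfies the hypothesis of Lemma D.1 with $N=q(t+1)^2\le4qt^2$.

Outside a set of measure at most $\delta$, we therefore have
$$|G'|\le\frac{32C_*qt^2}{\delta}\,|G|\le\frac{32C_*qt^2L_z}{\delta}\,|w_t|.\tag{16}$$
Now $w_t=A^{-1}G$ and $\mathcal L(z_t,x)-\ell(x)=\frac12\langle G,A^{-1}G\rangle$. Differentiating gives
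$$g^2_t-g^*=\langle G',w_t\rangle-\tfrac12\langle w_t,A'w_t\rangle,\qquad w_t'=A^{-1}(G'-A'w_t).$$
Both inequalities follow, with $C=32C_*$.

The first inequality in (16) does not use the symmetry of $A$. With another absolute constant, it holds for GMRES and BiCG in the absence of breakdown. Indeed, their iterates are $V(W^\top AV)^{-1}W^\top b$, where $W$ is $AV$ for GMRES and the Krylov matrix of $(A^\top,b)$ for BiCG.

*Optimality.* Take $m=t+1$, $b=(1,\dots,1)$ and
$$A(x)=\mathrm{diag}\big(2+\xi_ix-\xi_i^2/2\big)_{1\le i\le m},$$
where the $\xi_i\in(0,1)$ are distinct and have distinct pairwise sums. Then $q=1$, $\frac32I\preceq A\preceq3I$ and $\|A'\|\le1$.

At each of the $t(t+1)/2$ points $x_{ij}=(\xi_i+\xi_j)/2$, $i<j$, the matrix has exactly $t$ distinct eigenvalues. There $V$ has rank $t$ and $z_t=z^*$. At all other points it has $t+1$ distinct eigenvalues, and $z_t\ne z^*$.

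So the nonnegative analytic function $\mathcal E=\mathcal L(z_t,x)-\ell(x)$ has an isolated zero of order at least two at each $x_{ij}$. Near such a point,
$$|g^2_t-g^*|=|\mathcal E'|\ge\frac{\mathcal E}{|x-x_{ij}|}>\frac{|z_t-z^*|^2}{2|x-x_{ij}|}.$$
For all large $\Lambda$, the inequality $|g^2_t-g^*|\le\Lambda|z_t-z^*|^2$ thus fails on a set of measure at least $t(t+1)/(2\Lambda)$. ∎
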